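# Linear Regression Under Arbitrary Noise When the Mean of Gaussian Inputs Is Uncertain: Exact Minimax Asymptotics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Randomized algorithms estimate regression parameters with mean-square error $O(1/n)$ under almost arbitrary noise, provided that the mean of the inputs is known exactly. This note determines the best possible accuracy when the inputs are Gaussian with known covariance and their mean is itself an unknown-but-bounded sequence. The dimension $d$ and the bounds are fixed, and the parameter lies in a known ball. For unit covariance, means of norm at most $\mu>0$, and noise of average power at most $\sigma^2$, the minimax mean-square error is asymptotic to $\frac{d}{2(d+1)}\mu^2\sigma^2/(\log\log n)^2$. For noise bounded by $C_v$, it is asymptotic to $\mu^2C_v^2/(\log n)^2$. Both lower bounds hold even for nonrandom means and noises. An iterated-logarithm lower bound is also proved for predicting a slowly drifting scalar signal.**

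***Index Terms*—Arbitrary noise, filtering, linear regression, minimax lower bound, randomized algorithm.**

## I. Introduction

We study the estimation of a vector $\theta$ from observations

$$y_n=\varphi_n^{\mathrm T}\theta+v_n,$$

where the inputs $\varphi_n$ are random and observed, and the noise $v_n$ may be deterministic or chosen by an opponent.

Following Fisher's randomization principle [1], Goldenshluger and Polyak [2] showed that $\theta$ can be recovered in this situation when the inputs are centered. Granichin [3] allowed any known input mean, obtained the mean-square rate $1/n$ under a second-moment bound on the noise, and extended the method to filtering. These algorithms correlate the residual with the centered input, which is uncorrelated with the noise. Thus the noise may be almost arbitrary, but the input mean must be known exactly. If it is known only to a tolerance $\mu$, the estimates can have a bias that does not vanish.

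This note asks how far the results of [3] extend when the input mean is treated like the noise, as an arbitrary bounded sequence. We give an asymptotically exact answer for Gaussian inputs. Consistent estimation remains possible for every $\mu$. However, for every $\mu>0$ the optimal mean-square rate under a second-moment bound on the noise drops from $1/n$ to $1/(\log\log n)^2$. For uniformly bounded noise it drops to $1/(\log n)^2$. We find the constants in both cases.

The closest earlier work concerns partially linear models. Mackey, Syrgkanis, and Zadik [4] showed that estimating equations with second-order insensitivity to errors in the input mean exist only for non-Gaussian inputs. Jin, Mackey, and Syrgkanis [5] turned this obstruction into a minimax bound. For Gaussian inputs and first-stage errors with $\epsilon_1\epsilon_2=o((\log n)^{-1/2})$, they place the optimal error between the orders

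$$\epsilon_1\epsilon_2\left(\frac{\log(1/\epsilon_1)}{\log n}\right)^3+n^{-1/2}\qquad\text{and}\qquad\epsilon_1\epsilon_2+n^{-1/2}.$$

Here $\epsilon_1$ plays the role of $\mu$. A product of approximation errors also remains in the more recent upper bound of Gu [6]. These models include covariates and an additional outcome noise, so their theorems and ours do not contain one another. In particular, their bounds do not decide whether the bias can be removed at a fixed tolerance, or how fast. Gaussian regressors are also the classical exceptional case in errors-in-variables models [7], and logarithmic rates occur in semiparametric deconvolution [8]. We know of no earlier result giving the iterated-logarithm rate or the constants below.

The proofs use several classical tools: Bohman's extremal density [9], [10], the logarithmic integral of an entire function [11], the convolution construction from the Denjoy–Carleman theorem [12, Sec. 1.3], and moment matching by Gauss quadrature, as in [13]. The main new step constructs nonnegative distributions of the mean and the noise under which a whole set of parameters, of any shape and of asymptotically maximal diameter, is indistinguishable.

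Section II states the problem. Section III treats parameter estimation: Theorems 1 and 2 give matching bounds for noise of bounded power, and Theorem 3 covers bounded noise. Section IV gives the lower bound for prediction, and Section V contains examples. The proofs are in the Appendix.

## II. Problem Formulation and Main Assumptions

Consider the model

$$y_k=\varphi_k^{\mathrm T}\theta+v_k,\qquad \varphi_k=m_k+\Delta_k,\qquad k=1,\dots,n,\tag{1}$$

where $\theta\in\mathbb R^d$ and $\|\theta\|\le R$. Only the pairs $(\varphi_k,y_k)$ are observed. We use the Euclidean norm for vectors and the operator norm for matrices. The Fourier transform of a measure or density $\nu$ is $\hat\nu(z)=\int e^{iz^{\mathrm T}x}\nu(dx)$.

Let $\{\mathcal F_k\}$ be a filtration. We make the following assumptions.

**A)** The vector $\Delta_k\sim N(0,\mathrm B)$, $\mathrm B>0$, is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. The mean $m_k$ and the noise $v_k$ are $\mathcal F_{k-1}$-measurable, and $\|m_k\|\le\mu$.

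**B)** The noise satisfies either

1) $n^{-1}\sum_{k=1}^n\mathrm E\{v_k^2\}\le\sigma^2$, or

2) $|v_k|\le C_v$ for all $k$.

The matrix $\mathrm B$ and the positive constants $R,\mu,\sigma,C_v$ are known and do not depend on $n$. Both noise conditions of [3] imply B1), and $\mu=0$ would correspond to centered inputs there.

The minimax risks are

$$\mathcal R_n^{(j)}=\inf_{\hat\theta_n}\sup\mathrm E\{\|\hat\theta_n-\theta\|^2\},\qquad j=1,2.$$

The infimum is over all estimators. The supremum is over $\|\theta\|\le R$ and all sequences $\{m_k,v_k\}$ satisfying A) and B$j$).

For a nonempty compact set $\Theta\subset\mathbb R^d$, let $\operatorname{rad}\Theta$ be the radius of the smallest ball containing it. Put

$$J(\mathrm B)=\sup\{(\operatorname{rad}\Theta)^2:\ \operatorname{diam}(\mathrm B\Theta)\le1\}.$$

By Jung's theorem [14], a set of unit diameter has squared radius at most $d/(2(d+1))$, with equality for a regular simplex. Hence

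$$\frac14\|\mathrm B^{-1}\|^2\le J(\mathrm B)\le\frac d{2(d+1)}\|\mathrm B^{-1}\|^2,$$

with equality on the right when $\mathrm B$ is a multiple of the identity.

## III. Parameter Estimation

We first construct an estimator for noise of bounded power. For $\vartheta\in\mathbb R^d$, $z\in\mathbb C^d$, and $t\ge0$, let

$$\Psi_\vartheta(z,t)=\frac1n\sum_{k=1}^n\exp\left\{\tfrac12z^{\mathrm T}\mathrm Bz+iz^{\mathrm T}\varphi_k+it(y_k-\varphi_k^{\mathrm T}\vartheta)\right\}.$$

At $\vartheta=\theta$ this is close to $n^{-1}\sum_k e^{iz^{\mathrm T}m_k+itv_k}$, the Fourier transform of a complex measure on the ball $\|m\|\le\mu$.

Put $\rho_n=(\log n)^{1/4}$. Call a vector $\vartheta$ with $\|\vartheta\|\le R$ *feasible* if, for every $t\in[0,\rho_n]$, some complex measure $\nu$ on that ball, of total variation at most one, satisfies

$$\sup_{\|z\|\le\rho_n}|\Psi_\vartheta(z,t)-\hat\nu(z)|\le n^{-1/4}.\tag{2}$$

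This condition is closed jointly in $\vartheta$ and the data. As in set-membership estimation [15], let $\hat\theta_n$ be the center of the smallest ball containing the feasible set, and let $\hat\theta_n=0$ if the set is empty. This estimator does not use $\sigma$.

*Theorem 1:* Let Assumptions A) and B1) hold. *Then*, uniformly over $\|\theta\|\le R$ and $\{m_k,v_k\}$, the estimator defined by (2) satisfies

$$\mathrm E\{\|\hat\theta_n-\theta\|^2\}\le(1+o(1))\frac{J(\mathrm B)\mu^2\sigma^2}{(\log\log n)^2}.$$

The next theorem shows that neither the rate nor the constant can be improved.

*Theorem 2:* a) Let $\Theta\subset\mathbb R^d$ be compact with $\operatorname{diam}(\mathrm B\Theta)<\mu\sigma$, and let $\beta=1/\log\log n$. For all large $n$ there are distributions $G_\theta$, $\theta\in\Theta$, of a pair $(m,v)$ with the following properties.

- Under $G_\theta$ we have $\|m\|\le\mu$ and $\mathrm E\{v^2\}\le\sigma^2$. Moreover, $n$ independent draws satisfy $\sum_k v_k^2\le n\sigma^2$ with probability tending to one, uniformly in $\theta$.
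- Let $\Delta\sim N(0,\mathrm B)$ be independent of $(m,v)\sim G_\theta$, and let $P_\theta$ be the joint law of $\varphi=m+\Delta$ and $y=\beta\varphi^{\mathrm T}\theta+v$. Any two of the laws $P_\theta$ are within $n^{-2}$ in total variation.

b) Consequently,

$$\lim_{n\to\infty}(\log\log n)^2\,\mathcal R_n^{(1)}=J(\mathrm B)\mu^2\sigma^2.\tag{3}$$

The limit is unchanged if only nonrandom sequences $\{m_k,v_k\}$ are allowed.

*Remark:* Formula (3) also holds when $\varphi_k=M+m_k+\Delta_k$ with a known nominal mean $M$. Subtracting $M$ from the inputs shifts the noise by the bounded constant $M^{\mathrm T}\theta$. In the proof of Theorem 1, the leading term depends on the noise only through the modulus of its empirical characteristic function, which a shift preserves. In the proof of Theorem 2, the shift tends to zero.

For bounded noise a simpler estimator is optimal. Let $\hat\theta_n$ be the projection onto the ball $\|\vartheta\|\le R$ of a minimizer of the convex function

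$$\sum_{k=1}^n\cosh\left(\lambda_n(y_k-\varphi_k^{\mathrm T}\vartheta)\right),\qquad\lambda_n=\frac1{C_v}\log\frac n{\log^3n}.\tag{4}$$

*Theorem 3:* Under Assumptions A) and B2),

$$\lim_{n\to\infty}(\log n)^2\,\mathcal R_n^{(2)}=\|\mathrm B^{-1}\|^2\mu^2C_v^2.$$

The estimator (4), which uses neither $\mu$ nor $\mathrm B$, attains this limit. The limit is unchanged if only nonrandom sequences $\{m_k,v_k\}$ are allowed.

## IV. Prediction of a Signal (Filtering)

Now let $d=1$ and let the parameter drift:

$$y_k=\varphi_k\theta_k+v_k,\qquad\theta_k=a\theta_{k-1}+w_k,\qquad\theta_0=0.\tag{5}$$

At time $k$ the pair $(m_k,v_k)$ is generated first. Then $w_k$ and $\Delta_k$ are drawn independently of each other and of everything before. We take $w_k=\pm\varepsilon$ with equal probabilities and $1-\varepsilon^2\le a<1$.

When the input mean is known, [3, Th. 4] with a step-size of order $\varepsilon$ gives a mean-square prediction error $O(\varepsilon)$. With an uncertain mean, no positive power of $\varepsilon$ can be guaranteed.

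*Theorem 4:* There is $c=c(\mathrm B,\mu,\sigma)>0$ such that the following holds for all sufficiently small $\varepsilon$ and every $n\ge\varepsilon^{-2}$. In the model (5) one can choose $\{m_k,v_k\}$ satisfying Assumption A), with the conditional second moment of each $v_k$ given the preceding steps at most $\sigma^2$, so that every predictor based on the first $n$ observations has

$$\mathrm E\{(\hat\theta_{n+1}-\theta_{n+1})^2\}\ge\frac c{(\log\log(1/\varepsilon))^2}.$$

## V. Examples

*Least squares.* Let $(m_k,v_k)=(-1)^k(m,\sigma)$ with $\|m\|=\mu$. By the law of large numbers, the least-squares estimate converges to $\theta+\sigma(\mathrm B+mm^{\mathrm T})^{-1}m$. Centering the inputs by their sample mean leaves this limit unchanged. Both estimators of Section III are consistent here.

*Sample size.* Let $d=1$ and $\mathrm B=1$. As $\delta\to0$, root-mean-square accuracy $\delta$ takes $O(\sigma^2/\delta^2)$ observations when the mean is known. For any fixed $\mu>0$, the required numbers under B1) and B2) are, respectively,

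$$\exp\exp\left((1+o(1))\frac{\mu\sigma}{2\delta}\right)\qquad\text{and}\qquad\exp\left((1+o(1))\frac{\mu C_v}\delta\right).$$

*Bernoulli inputs.* The Gaussian assumption matters. If the coordinates of $\Delta_k$ are $\pm1$ and $\mu<1$, the signs of the coordinates of $\varphi_k$ reveal $\Delta_k$, so the centered input is still available. This is a further reason for the choice of Bernoulli inputs recommended in [3].

## VI. Concluding Remarks

For Gaussian inputs, exact knowledge of the mean is unnecessary for consistency under arbitrary noise. Replacing it by any fixed tolerance, however, rules out every polynomial rate of convergence. The results are asymptotic and make no claim about moderate sample sizes. For prediction we have proved only a lower bound, and the exact asymptotics remain open.

## Appendix

Below, $C$ denotes constants that do not depend on $n$, on $\theta$, or on the sequences $\{m_k,v_k\}$. They may depend on the fixed parameters and on auxiliary fixed quantities such as $\eta\in(0,1)$.

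### Proof of Theorem 1

We use Bohman's theorem [9], [10]: *if the characteristic function of a probability law on $\mathbb R$ vanishes for $|t|\ge T$, then its second moment is at least $\pi^2/T^2$. For $T=1$, equality holds for the density*

$$f_*(u)=\frac{4\pi\cos^2(u/2)}{(\pi^2-u^2)^2}.\tag{6}$$

*Lemma 1:* For each $\eta$ there are $c,t_1>0$ such that every probability law $\nu$ on $\mathbb R$ with second moment at most one has $|\hat\nu(t)|\ge2c$ for some $t\in[(1-\eta)\pi,t_1]$.

*Proof:* Otherwise there are such laws with $|\hat\nu_j|<1/j$ on $[(1-\eta)\pi,j]$. They are tight. A weak limit point has second moment at most one and a characteristic function vanishing for $|t|\ge(1-\eta)\pi$. This contradicts Bohman's theorem. ∎

*Lemma 2:* Fix $c,K>0$. Let $H_1,H_2$ be entire functions with $|H_j(s)|\le e^{\mu|\operatorname{Im}s|}$ and $|H_1(0)|\ge c$. Suppose that $0\le\kappa\le K$ and

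$$|H_1(s)-e^{\kappa s}H_2(s)|\le\delta\qquad\text{for }s\in\mathbb C,\ |s|\le1.$$

Then $\kappa\le(1+o(1))\pi\mu/\log\log(1/\delta)$ as $\delta\to0$, uniformly in $H_1,H_2$.

*Proof:* Put $\ell=\log(1/\delta)$, $S=\ell/\log^2\ell$, and $p=\lfloor\ell/(2\log\ell)\rfloor$. The function $G(s)=H_1(s)-e^{\kappa s}H_2(s)$ is bounded by $2e^{(\mu+K)|s|}$. By Cauchy's inequalities, its $j$th Taylor coefficient is bounded both by $\delta$ and by $2(e(\mu+K)/j)^j$. Use the first bound for $j\le p$ and the second for $j>p$. Since $S=o(p)$, for small $\delta$ we get

$$|G(s)|\le(p+1)e^{-\ell/2}+2^{1-p}\le e^{-KS},\qquad|s|\le S.$$

Hence $|H_1(-s)|\le2e^{-\kappa s}$ for $0\le s\le S$, while $|H_1|\le1$ on the whole real line.

The functions $H_1(z)e^{\pm i\mu z}$ are bounded in the upper and lower half-planes, respectively. For $|z|=r$, the Poisson inequality therefore gives

$$\log\frac{|H_1(z)|}2\le|\operatorname{Im}z|\left(\mu-\frac\kappa\pi\int_0^S\frac{s\,ds}{(s+r)^2}\right).$$

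The integral is at least $\log(S/r)-1$. Averaging over the circle and using subharmonicity, we obtain

$$\log\frac c2\le\frac{2r}\pi\left(\mu-\frac\kappa\pi\left(\log\frac Sr-1\right)\right).$$

The choice $r=\log\ell$ proves the lemma. ∎

We first show that $\theta$ is feasible with high probability. The difference

$$Z(z,t)=\Psi_\theta(z,t)-\frac1n\sum_ke^{iz^{\mathrm T}m_k+itv_k}=\frac1n\sum_ke^{iz^{\mathrm T}m_k+itv_k}\left(e^{iz^{\mathrm T}\Delta_k+z^{\mathrm T}\mathrm Bz/2}-1\right)$$

is a sum of martingale differences. On the torus $|z_1|=\dots=|z_d|=2\rho_n$,

$$\mathrm E|Z|^2\le n^{-1}e^{C\rho_n^2},\qquad\mathrm E|\partial_tZ|^2\le\sigma^2n^{-1}e^{C\rho_n^2}.$$

Cauchy's formula in $z$ and integration in $t$ yield

$$\mathrm E\sup_{\|z\|\le\rho_n,\ 0\le t\le\rho_n}|Z|\le2^d(1+\sigma\rho_n)n^{-1/2}e^{C\rho_n^2}=n^{-1/2+o(1)}.$$

For large $n$, this supremum is thus at most $n^{-1/4}$ outside an event of probability at most $n^{-1/5}$. Outside that event $\theta$ is feasible.

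Next we bound the diameter of the feasible set. Put $V=\max\{\eta,(n^{-1}\sum_kv_k^2)^{1/2}\}$. Lemma 1, applied to the empirical law of $v_k/V$, gives a $t$ with

$$(1-\eta)\pi/V\le t\le t_1/\eta,\qquad|\Psi_\theta(0,t)|\ge2c.$$

Let $\vartheta_1\ne\vartheta_2$ be feasible. The vectors $\kappa_j=t(\theta-\vartheta_j)$ have norm at most $2Rt_1/\eta$, and

$$\Psi_{\vartheta_j}(z-\kappa_j,t)=e^{-z^{\mathrm T}\mathrm B\kappa_j+\kappa_j^{\mathrm T}\mathrm B\kappa_j/2}\,\Psi_\theta(z,t).$$

Let $\nu_j$ be the measures in (2), let $b$ be the unit vector along $\mathrm B(\vartheta_1-\vartheta_2)$, and set

$$H_j(s)=e^{-\kappa_j^{\mathrm T}\mathrm B\kappa_j/2}\,\hat\nu_j(sb-\kappa_j).$$

Then $|H_j(s)|\le e^{\mu|\operatorname{Im}s|}$. For large $n$ and $|s|\le1$, condition (2) gives

$$|H_j(s)-e^{-sb^{\mathrm T}\mathrm B\kappa_j}\Psi_\theta(sb,t)|\le n^{-1/4}.$$

So Lemma 2 applies with $\kappa=t\|\mathrm B(\vartheta_1-\vartheta_2)\|$ and $\delta=Cn^{-1/4}$, and

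$$\|\mathrm B(\vartheta_1-\vartheta_2)\|\le(1+o(1))\frac{\mu V}{(1-\eta)\log\log n}$$

with a nonrandom $o(1)$. When $\theta$ is feasible, the estimation error is at most the radius of the feasible set. Therefore

$$\mathrm E\|\hat\theta_n-\theta\|^2\le(1+o(1))\frac{J(\mathrm B)\mu^2(\sigma^2+\eta^2)}{(1-\eta)^2(\log\log n)^2}+4R^2n^{-1/5}.$$

Since $\eta$ is arbitrary, Theorem 1 follows. ∎

### Proof of Theorem 2

A change of parameter multiplies the characteristic function of an observation by an exponential factor, which we must cancel by changing the law of $(m,v)$. Lemma 3 controls the even part of the exponential growth, and Lemma 4 removes the odd part.

*Lemma 3:* Let $\alpha,K>0$ and $\rho>2\alpha/\pi$. For all large integers $N$ there is a probability measure $q$ on the ball of radius $\rho\log N$ such that

$$|\hat q(x)|\left(e^{\alpha\min(\|x\|,N)}+(K\|x\|/N)^N\right)\le C,\qquad x\in\mathbb R^d,$$

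with $C$ independent of $N$.

*Proof:* Choose $c>2\alpha/\pi$ and $\tau\in(0,1)$ with $(1+\tau)c<\rho$. The norm $\|x\|$ is a multiple of the spherical average of $|a^{\mathrm T}x|$. Hence there are vectors $a_1,\dots,a_p$ with

$$\|x\|\le\sum_j|a_j^{\mathrm T}x|\le(1+\tau)\|x\|.$$

The identity $\sum_{k\in\mathbb Z}(u+k\pi)^{-2}=\sin^{-2}u$ and integration by parts give

$$\int_0^\infty\frac{\log|\cos u|}{u^2}\,du=\int_0^{\pi/2}\frac{\log\cos u}{\sin^2u}\,du=-\frac\pi2.$$

Thus $\int_0^\infty\log|\cos(c/r)|\,dr<-\alpha$. By monotone convergence, there is an integer $A$ with

$$\int_{1/A}^A\max\{\log|\cos(c/r)|,-A\}\,dr<-\alpha.$$

This integrand is continuous, so its Riemann sums with mesh $1/s$ show that

$$\prod_{1\le k\le As}|\cos(cs/k)|\le Ce^{-\alpha s},\qquad s\ge0.\tag{7}$$

Let $q$ be the law of

$$c\sum_{k=1}^{2AN}\frac1k\sum_{j=1}^p\epsilon_{jk}a_j+\frac1N\sum_{k=1}^NU_k,$$

where the $\epsilon_{jk}$ are fair signs, the $U_k$ are uniform on $[-K_1\sqrt d,K_1\sqrt d]^d$, and all are independent. This vector has norm at most $(1+\tau)c\log N+O(1)$.

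By (7), the first sum gives $|\hat q(x)|\le Ce^{-\alpha\|x\|}$ for $\|x\|\le N$. The second gives $|\hat q(x)|\le(N/(K_1\|x\|))^N$ for all $x\ne0$. Take $K_1=\max\{K,e^\alpha\}$. ∎

*Lemma 4:* Let $h:\mathbb R^d\to\mathbb R$ be continuous, odd, and positively homogeneous of degree one. For each $\eta$ there is an entire function $F$ on $\mathbb C^d$, real on $\mathbb R^d$, with $F(0)=1$, $|F(z)|\le Ce^{C\|z\|}$, and

$$|F(x+iy)|\le Ce^{-h(x)+\eta\|x\|},\qquad x,y\in\mathbb R^d,\ \|y\|\le1.$$

*Proof:* Write $\Lambda(r)=r\log|r|$. We first find vectors $b,a_1,\dots,a_p$ such that

$$\sum_ja_j=0,\qquad\Big|h(x)-b^{\mathrm T}x-\sum_j\Lambda(a_j^{\mathrm T}x)\Big|\le\eta\|x\|.\tag{8}$$

The first condition makes the sum homogeneous, so it suffices to treat $\|x\|=1$. By uniform approximation we may take $h$ smooth on the sphere.

Choose $\chi\in C_c^\infty(0,\infty)$ with $\int\chi(r)\,dr/r=1$. The odd test function $\psi(\xi)=-\chi(\|\xi\|)h(\xi)$ equals $\int\sin(a^{\mathrm T}\xi)k(a)\,da$ for a real Schwartz function $k$, and $\int ak(a)\,da=\nabla\psi(0)=0$. Frullani's formula

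$$\Lambda(r)=\int_0^\infty(r\sin u-\sin ru)\,u^{-2}du$$

and Fubini's theorem give

$$\int\Lambda(a^{\mathrm T}x)k(a)\,da=-\int_0^\infty\psi(ux)u^{-2}du=h(x).$$

Approximate the left side, uniformly on the sphere, by a finite Riemann sum $\sum_jk_j\Lambda(\tilde a_j^{\mathrm T}x)$ for which $\sum_jk_j\tilde a_j$ is small. Put $a_j=k_j\tilde a_j$. Each term differs from $\Lambda(a_j^{\mathrm T}x)$ by a linear function of $x$. Appending the small vector $-\sum_ja_j$ gives (8).

Now set

$$F(z)=e^{-b^{\mathrm T}z}\prod_{j=1}^p\frac1{\Gamma(1+a_j^{\mathrm T}z)}=e^{-b^{\mathrm T}z}\prod_{k=1}^\infty\prod_{j=1}^p\left(1+\frac{a_j^{\mathrm T}z}k\right).$$

The second expression follows from the Weierstrass product and $\sum_ja_j=0$. Its inner product has no linear term, so it is bounded by $(1+C\|z\|^2/k^2)^p$. Hence $|F(z)|\le e^{C\|z\|}$.

Stirling's formula and the reflection formula give $|1/\Gamma(1+r+is)|\le Ce^{r-\Lambda(r)}$ for all real $r$ and bounded real $s$. Together with (8), this proves the remaining bound. ∎

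We now prove part a).

*Step 1: Choice of constants.* Multiplying $y$, $v$, and $\theta$ by a common factor, we may assume that $D=\operatorname{diam}(\mathrm B\Theta)<\pi\mu$ and $\sigma>\pi$. Choose $\eta$, $\rho$, $\mu_0$, and then $L\ge2^{d+1}$ so that, with $\alpha=(1+\eta)(D/2+\eta)$,

$$\frac{2\alpha}\pi<\rho<\mu_0,\qquad\mu_0+3\eta+\frac{2\mu_0}{L-1}\le\mu,\qquad\pi^2+\frac{\eta^2}3<\sigma^2.\tag{9}$$

Let $f$ be the convolution of (6) with the uniform density on $[-\eta,\eta]$. Its second moment is $\pi^2+\eta^2/3$, its Fourier transform vanishes outside $[-1,1]$, and

$$C^{-1}(1+|u|)^{-4}\le f(u)\le C(1+|u|)^{-4}.\tag{10}$$

Put $N=\lceil\log n\rceil$, so that $\beta\log N\to1$.

*Step 2: A polynomial multiplier.* The even part of the support function $\max_{\theta\in\Theta}x^{\mathrm T}\mathrm B\theta$ is at most $D\|x\|/2$. Apply Lemma 4 to its odd part, and put $F_\theta(z)=F(z)e^{z^{\mathrm T}\mathrm B\theta}$. For some $K\ge1$ and all $\theta\in\Theta$, we have $|F_\theta(z)|\le Ce^{K\|z\|}$ everywhere, and

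$$|F_\theta(z)|\le Ce^{(D/2+\eta)\|\operatorname{Re}z\|}\qquad\text{if }\|\operatorname{Im}z\|\le1.$$

Let $T_\theta$ be the Taylor polynomial of $F_\theta$ of degree $N$. By Cauchy's inequality at radius $N/K$, the homogeneous part of $F_\theta$ of degree $j$ is at most $Ce^N(K\|z\|/N)^j$ in modulus. Therefore $|T_\theta-F_\theta|\le C$ if $\|z\|\le N/(3K)$, and $|T_\theta(z)|\le C(3eK\|z\|/N)^N$ otherwise.

Apply Cauchy's inequalities on the unit ball about a real point $x$. For large $N$, they bound $T_\theta$ and its partial derivatives of order at most four at $x$ by

$$C\left(e^{(D/2+\eta)\min(\|x\|,N)}+(6eK\|x\|/N)^N\right).$$

Take $q$ from Lemma 3, with $12eK$ in place of $K$, and define

$$S_x(t)=\hat q(x)\,(T_\theta(tx)-1).$$

Since $T_\theta(0)=1$, the function $S_x$ and its first four derivatives are bounded by $C(\|x\|+\|x\|^4)$ on $|t|\le1+\eta$.

Let $\Xi_x$ have Fourier transform $S_x\hat f$. Multiplying $S_x$ by a fixed smooth cutoff, equal to one on $[-1,1]$ and supported in $|t|\le1+\eta$, does not change $\Xi_x$. Four integrations by parts then represent $\Xi_x$ as the convolution of $f$ with a function bounded by $C(\|x\|+\|x\|^4)(1+|u|)^{-4}$. By (10),

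$$|\Xi_x(u)|\le C(\|x\|+\|x\|^4)f(u).\tag{11}$$

*Step 3: Nonnegative densities.* The multiplier $T_\theta(\beta ts)$ need not preserve nonnegativity of a density. We apply it to a series of layers, each of which covers the perturbation of the preceding one.

Fix a smooth probability density $\zeta$ supported in the ball of radius $\eta$. For $j\ge0$, let $k_j$ be the density of $2^{-j}Y+\beta L^{-j}X$, where $Y\sim\zeta$ and $X\sim q$ are independent. For large $n$, it is supported in the ball of radius $r_j=\eta2^{-j}+\mu_0L^{-j}$. Set $g_0=k_0$ and $b_0=r_0$, and for $j\ge1$ set

$$g_j=k_j*\mathbf 1_{\{\|m\|\le b_{j-1}+r_j\}},\qquad b_j=b_{j-1}+2r_j.$$

Then $g_j$ vanishes outside the ball of radius $b_j$, and $g_{j+1}=1$ on that ball. By (9), all $b_j\le\mu$.

Put $f_j(u)=L^{-j}f(L^{-j}u)$ and

$$h_{j,\theta}(m,u)=\left(T_\theta(-\beta\,\partial_u\nabla_m)-1\right)g_j(m)f_j(u).$$

This function is real, has integral zero, and vanishes for $\|m\|>b_j$. Its Fourier transform is $(T_\theta(\beta ts)-1)\hat g_j(s)\hat f(L^jt)$.

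With $x=\beta L^{-j}s$, the transform $\hat g_j(s)$ is $\hat q(x)$ times a factor of modulus at most $C|\hat\zeta(2^{-j}s)|$. Fourier inversion and (11) give

$$|h_{j,\theta}(m,u)|\le Cf_j(u)\int|\hat\zeta(2^{-j}s)|(\|x\|+\|x\|^4)\,ds\le C\beta\left(\frac{2^{d+1}}L\right)^jf_j(u),$$

with $C$ independent of $j$. Also $f_j\le CLf_{j+1}$ by (10). Hence, with $\omega=C\beta$ for a suitable $C$,

$$|h_{j,\theta}(m,u)|\le\omega\,g_{j+1}(m)f_{j+1}(u)\qquad\text{for all }j\ge0,\ \theta\in\Theta.\tag{12}$$

Define

$$Q=\frac1Z\sum_{j\ge0}\omega^jg_jf_j,\qquad Q_\theta=Q+\frac1Z\sum_{j\ge0}\omega^jh_{j,\theta},$$

where $Z=1+O(\omega)$ makes $Q$ a probability density. By (12), $Q_\theta\ge Z^{-1}g_0f\ge0$. Thus $Q_\theta$ is a probability density supported in $\|m\|\le\mu$, and

$$\hat Q_\theta(s,t)=T_\theta(\beta ts)\hat Q(s,t).$$

Moreover, (12) gives, uniformly in $\theta$,

$$\iint(1+u^2)|Q_\theta-g_0f|\,dm\,du\le C\sum_{j\ge1}(\omega L^2)^j\to0.\tag{13}$$

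*Step 4: The observations.* Let $\gamma=\max_{\theta\in\Theta}\theta^{\mathrm T}\mathrm B\theta$. Draw $(m,u)\sim Q_\theta$ and, independently, $\xi\sim N(0,\beta^2(\gamma-\theta^{\mathrm T}\mathrm B\theta))$. Let $G_\theta$ be the law of $(m,v)$, where

$$v=u+\xi-\beta m^{\mathrm T}\theta.$$

By (13), along any sequence $\theta_n\in\Theta$ the law of $v$ converges to $f$ together with its second moment. The squares are therefore uniformly integrable. The weak law of large numbers and (9) give the first property in a).

Since $y=u+\xi+\beta\Delta^{\mathrm T}\theta$, we have

$$\hat P_\theta(s,t)=e^{-s^{\mathrm T}\mathrm Bs/2-\beta^2\gamma t^2/2}\,\hat Q(s,t)\left[e^{-z^{\mathrm T}\mathrm B\theta}T_\theta(z)\right]_{z=\beta ts}.$$

Through degree $N$, the power series in brackets agrees with that of $F$ and so does not depend on $\theta$. The absolute values of its coefficients of degree $j$ sum to at most $C^{j+1}/j!$. Indeed, such a bound holds for entire functions of exponential type, and it is preserved by truncation and multiplication.

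A monomial of degree $j$ in $ts$ corresponds to $j$ derivatives of the $N(0,\mathrm B)$ density and $j$ derivatives of $Q$ in $u$. The former have $L^1$ norm at most $C^j\sqrt{j!}$, by the $L^2$ norms of the Hermite polynomials. The latter have $L^1$ norm at most one by Bernstein's inequality, because every layer has spectrum in $|t|\le1$. Consequently, for large $n$,

$$\|P_\theta-P_{\theta'}\|_{\mathrm{TV}}\le C\sum_{j>N}\frac{(C\beta)^j}{\sqrt{j!}}\le n^{-2}.$$

This proves a).

To prove b), take any $\Theta$ as in a). For large $n$, the set $\beta\Theta$ lies in the parameter ball. At the parameter $\beta\theta$, draw $n$ independent pairs from $G_\theta$ and condition on $\sum_kv_k^2\le n\sigma^2$. The resulting law of the data, with expectation $\mathrm E_\theta$, is a mixture of laws generated by admissible nonrandom sequences. By a), any two of these mixtures are within $o(1)$ in total variation, uniformly.

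Projecting an estimator onto the convex hull of $\beta\Theta$ does not increase its loss, and makes the loss $O(\beta^2)$. For a fixed $\theta'\in\Theta$, Jensen's inequality then gives

$$\sup_{\theta\in\Theta}\mathrm E_\theta\|\hat\theta_n-\beta\theta\|^2\ge\sup_{\theta\in\Theta}\|\mathrm E_{\theta'}\hat\theta_n-\beta\theta\|^2-o(\beta^2)\ge\beta^2(\operatorname{rad}\Theta)^2-o(\beta^2).$$

The supremum of $(\operatorname{rad}\Theta)^2$ over the sets in a) is $J(\mathrm B)\mu^2\sigma^2$. Together with Theorem 1, this proves b). ∎

### Proof of Theorem 3

*Upper bound.* Put $c_k=\cosh(\lambda_nv_k)$ and $A_k=c_1+\dots+c_k$. These variables are $\mathcal F_{k-1}$-measurable, and $1\le c_k\le n/\log^3n$.

Let $\xi_k$ be martingale differences with conditional variances at most $C$, and let $M_k=\sum_{j\le k}c_j\xi_j$. Since $A_k$ is increasing, successive conditioning gives

$$\mathrm E\frac{M_n^2}{(n+A_n)^2}\le C\,\mathrm E\sum_k\frac{c_k^2}{(n+A_k)^2}\le\frac C{\log^3n}.$$

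As $A_n\ge n$, it follows that

$$\mathrm E(M_n/A_n)^2\le C/\log^3n.\tag{14}$$

In the variable $\kappa=\lambda_n(\theta-\vartheta)$, the function (4) is $\Phi(\kappa)=\sum_k\cosh(\lambda_nv_k+\varphi_k^{\mathrm T}\kappa)$. With $x_k=\lambda_nv_k+m_k^{\mathrm T}\kappa$, the conditional means of the terms of $\nabla\Phi$ sum to

$$g(\kappa)=e^{\kappa^{\mathrm T}\mathrm B\kappa/2}\sum_k(\mathrm B\kappa\cosh x_k+m_k\sinh x_k).$$

Put $K=\|\mathrm B^{-1}\|(\mu+\eta)$. On the sphere $\|\kappa\|=K$,

$$\kappa^{\mathrm T}g(\kappa)\ge K\eta e^{-K\mu}A_n.$$

Apply (14) to the centered variables $\|\varphi_k\|^2e^{K\|\varphi_k\|}$. It shows that, with probability $1-O(\log^{-3}n)$, the function $(\nabla\Phi-g)/A_n$ has Lipschitz constant at most $C$ on the ball $\|\kappa\|\le K$. Apply (14) also to the coordinates of this function at the points of a sufficiently fine fixed net.

We conclude that $\kappa^{\mathrm T}\nabla\Phi(\kappa)>0$ on the whole sphere with probability $1-O(\log^{-3}n)$. By convexity, every minimizer then lies inside it. Thus

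$$\mathrm E\|\hat\theta_n-\theta\|^2\le K^2/\lambda_n^2+O(\log^{-3}n).$$

Since $\eta$ is arbitrary, the upper bound follows.

*Lower bound.* Take $\theta$ and all $m_k$ along an eigenvector of $\mathrm B$ with the least eigenvalue. The orthogonal input coordinates carry no information. After rescaling, it suffices to treat $d=1$ and $\mathrm B=1$. For a small fixed $\gamma>0$, put

$$\lambda=\frac{(1+3\eta)\log n}{C_v},\qquad b=\frac\gamma{\sqrt{\log n}},\qquad a=\frac{(1-\eta)\mu}{\lambda b},\qquad r=\frac{ab}{1+a^2}.$$

Let $\xi\sim N(0,1)$, and let $W$ be independent with density $(\lambda/2)e^{-\lambda|w|}$. For $\theta=\pm r$, set $m=\mp a\xi$ and $v=b\xi+W$.

The pair $(\varphi,y-W)$ is centered Gaussian and independent of $W$. Its covariance is $\pm(r(1+a^2)-ab)=0$, and its variances do not depend on the sign. So the two parameters give the same law of $(\varphi,y)$. It remains to enforce the bounds on $m$ and $v$.

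Given $v$, the variable $\xi$ has density proportional to $e^{-U}$, where $U(x)=x^2/2+\lambda|v-bx|$. Its mode $x_0$ satisfies $|x_0|\le\lambda b$, and $(x-x_0)U'(x)\ge(x-x_0)^2$ almost everywhere. Put $X=\xi-x_0$. Conditionally on $v$, integration by parts gives, for every real polynomial $P$,

$$\mathrm E\{X^2P(X)^2\}\le\mathrm E\{P(X)^2+2XP(X)P'(X)\}.$$

Taking monomials yields $\mathrm EX^{2p}\le(2p-1)!!$. Taking the orthonormal polynomials $P_j$ of $X$ yields $\mathrm E\{X^2P_j(X)^2\}\le2j+1$.

The tridiagonal matrix $(\mathrm E\{XP_jP_k\})_{0\le j,k<p}$ therefore has norm at most $3\sqrt{2p}$. Its eigenvalues are the nodes of the $p$-point Gauss quadrature. This quadrature defines a variable $X'$ with $|X'|\le3\sqrt{2p}$ and the same conditional moments as $X$ through order $2p-1$.

Take $p=\lceil2\log n/\log\log n\rceil$ and replace $m$ by $\mp a(x_0+X')$. Since $a^2=O(1/\log n)$, the new mean has modulus at most $(1-\eta)\mu+o(1)$. The derivative of order $2p$ of the standard normal density has $L^1$ norm at most $\sqrt{(2p)!}$. By Taylor's formula in $L^1$, the replacement changes the law of $(\varphi,v)$ in total variation by at most

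$$a^{2p}\,\frac{(2p-1)!!+(18p)^p}{\sqrt{(2p)!}}\le(Ca^2)^p=n^{-2+o(1)}.$$

Finally, let $\lambda'=(1+2\eta)C_v^{-1}\log n$. If $\gamma$ is small enough, then

$$\mathrm P\{|v|>C_v\}\le Ce^{-\lambda'C_v+\lambda'^2b^2/2}=O(n^{-1-\eta}).$$

Replace $v$ by zero on this event.

With $n$ independent copies of the modified pairs, the laws of the data at $\theta=\pm r$ are within $o(1)$ in total variation. Both are mixtures over admissible nonrandom sequences. As in Theorem 2b), the risk is at least $(1-o(1))r^2$. Since

$$r\sim\frac{1-\eta}{1+3\eta}\cdot\frac{\mu C_v}{\log n}$$

and $\eta$ is arbitrary, the theorem follows. ∎

### Proof of Theorem 4

Apply Theorem 2a) with sample size $n_0=\lfloor\varepsilon^{-2}\rfloor$ and noise power $\sigma^2/2$. For

$$r=\frac{\mu\sigma}{3\mathrm B\log\log n_0},$$

it provides a law $G^x$ of $(m,v)$ for every parameter $x\in[-r,r]$. The corresponding laws of one observation are within $n_0^{-2}$ of each other.

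Let $l=\lfloor\gamma r^2/\varepsilon^2\rfloor$, where $\gamma>0$ is a small absolute constant. For small $\varepsilon$ we have $l\le n_0\le n$. Set $m_k=v_k=0$ up to time $n-l$, and reveal $\theta_{n-l}$ to the predictor. After subtracting its known contribution and shifting time, we have model (5) with $l$ observations.

At step $k$, draw $(m_k,v_k')$ from $G^{\theta_{k-1}}$ if $|\theta_{k-1}|\le r$, and from $G^0$ otherwise. Obtain $v_k$ by adding an independent $N(0,\sigma^2/2)$ variable to $v_k'$. This choice satisfies the conditions of the theorem.

Put $X=\max_{k\le l+1}|\theta_k|$, and condition on a signal path with $X\le r$. The observations are then independent, and $|\theta_k-\theta_{k-1}|\le2\varepsilon$. Because of the added Gaussian noise, replacing $\varphi_k\theta_k$ by $\varphi_k\theta_{k-1}$ in all outputs changes their joint law by a Kullback–Leibler divergence of at most

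$$4l\varepsilon^2(\mathrm B+\mu^2)/\sigma^2=O(r^2)=o(1).$$

After this replacement, the law of the data is within $ln_0^{-2}=o(1)$ in total variation of a law that does not depend on the path. By Pinsker's inequality, the actual law is also within $o(1)$ of it, uniformly over these paths.

On $\{X\le r\}$, clipping the predictor to $[-r,r]$ does not increase its loss. This event is invariant under a change of sign of the whole path. It follows that

$$\mathrm E(\hat\theta_{l+1}-\theta_{l+1})^2\ge\mathrm E\{\theta_{l+1}^2\mathbf 1_{X\le r}\}-o(r^2).$$

Since $a^l\to1$, we have $\mathrm E\theta_{l+1}^2=(1+o(1))\gamma r^2$. Doob's inequality for the martingale $a^{-k}\theta_k$ gives $\mathrm EX^4\le C_0\gamma^2r^4$ with an absolute constant $C_0$. Hence $\mathrm E\{X^2\mathbf 1_{X>r}\}\le C_0\gamma^2r^2$. For $\gamma=1/(2C_0)$, the prediction error is at least $(\gamma/2-o(1))r^2$, which proves the theorem. ∎
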